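# Online active classification via feature-based label queries: label bounds and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online active classifier predicts the label of every instance in a stream, but sees only the labels it asks for. Zhai et al. (2022) bounded the expected mistakes of two adaptive subgradient learners by the hinge loss of a linear comparator plus a trace term, and left open how many labels are needed. The worst-case order of the trace term is $B\Lambda$ (up to a regularization term), where $B$ bounds the $\ell_\infty$ norm of the comparator and $\Lambda$ is the sum of the Euclidean norms of the features over the stream. We consider arbitrary sequences fixed in advance, a known $B$, and randomized predictions. For binary tasks, we give a linear-time learner that keeps a mistake bound of this order with at most $4B\Lambda$ expected label queries. We then charge a price per label and determine the minimax excess cost up to universal constants. The rate replaces the trace by log-determinants. Its upper bound holds for all sequences, through a second learner for which no running time is claimed. Its lower bound holds over $T$ rounds whenever $B\Lambda/\sqrt T$ exceeds a constant and no feature carries more than a small multiple of $\Lambda/\ln T$. The linear-time learner extends to multiclass tasks.

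**Keywords** Online active learning · High dimensional data · Label complexity · Minimax rates

## 1 Introduction

Online classification proceeds in rounds. The learner receives an instance, predicts its label, and then uses the true label to revise its model. When labels must be supplied by a person, they are often the most expensive part of this process. In online *active* classification, the learner therefore chooses which labels to see, while its mistakes are counted on all rounds.

For arbitrary sequences, the standard strategy is margin-based. Cesa-Bianchi et al. (2006) query with probability $b/(b+p_t)$, where $p_t$ is the absolute score of the instance. Lu et al. (2016) combine this rule with passive-aggressive updates, and Hao et al. (2018) add second-order information. Zhai et al. (2022) adapt it to high dimensional data. They use the diagonal adaptive subgradient updates of Duchi et al. (2011) and raise the query probability on instances with rare features. Their Theorem 1 gives a mistake bound that adapts to the individual features. As their Remark 4 explains, it comes with no upper bound on the number of queries.

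Many label bounds are known under stochastic assumptions on the labels or the instances (Dekel et al., 2012; Sekhari et al., 2023; Cai and Kandasamy, 2023; Castro et al., 2023; Haimovich et al., 2024). Without such assumptions, label efficient forecasters sample at a fixed rate (Helmbold and Panizza, 1997; Cesa-Bianchi et al., 2005). The closest result for linear classifiers is due to van der Hoeven et al. (2021), building on van der Hoeven (2020). For two classes, instances of Euclidean norm at most $X$ and comparators of Euclidean norm at most $B_2$, both their excess mistakes and their queries have leading order $B_2X\sqrt T$.

That bound does not adapt to the features. For comparators with $\|u\|_\infty\le B$ in dimension $d$, it becomes $BX\sqrt{dT}$. This is at least $B\Lambda$ by the Cauchy–Schwarz inequality, and it can be polynomially larger when most features are rare. It thus remains to find how many labels the guarantee of Zhai et al. requires, and what the best guarantee in terms of feature norms is.

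We address both questions for sequences fixed in advance and learners that may randomize their predictions. There are three contributions.

1. We give a linear-time binary learner with a mistake bound of the same form as that of Zhai et al., together with a label bound (Theorem 1). Given $B$, it makes at most $\frac52B\Lambda$ excess mistakes and at most $4B\Lambda$ queries in expectation. Theorem 4 extends the method to multiclass tasks.
2. For binary tasks with a price per label, we prove a sharper bound that grows only logarithmically with $B$ (Theorem 2), with no claim on running time. It is minimax optimal up to universal constants for every price and every profile of feature norms satisfying the size and spread conditions (5) (Theorem 3).
3. We show that feature-based queries are necessary. On a family of sparse separable streams, mistakes plus queries are $O(\sqrt T)$ for our linear-time learner. They are $\Omega(T^{2/3})$ in the worst case for every learner whose queries ignore features not yet seen in a labeled instance (Proposition 1).

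Section 2 fixes the notation. Section 3 treats binary classification and Sect. 4 the multiclass case. Section 5 compares query strategies, and Sect. 6 concludes. The proofs are in the appendices.

## 2 Notation

We write $[T]=\{1,\dots,T\}$, $(a)_+=\max\{a,0\}$ and $\|v\|_A^2=v^\top Av$. Diagonal matrices are inverted on their nonzero entries, and $0/0=0$. The symbol $\mathbb E_t$ denotes expectation given the rounds before $t$, and $N(\mu,\Sigma)$ is a Gaussian law. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

For instances $x_1,\dots,x_T\in\mathbb R^d$, put
$$s_{t,i}=\Big(\sum_{k\le t}x_{k,i}^2\Big)^{1/2},\qquad \Lambda=\sum_{i=1}^ds_{T,i},\qquad \Delta=\sum_{i=1}^d\max_t|x_{t,i}|\le\Lambda .$$
We call $s_T$ the *feature profile*. For Boolean data, $s_{T,i}^2$ is the number of occurrences of feature $i$. For $s\in[0,\infty)^d$, $\alpha\ge0$ and $0<\varepsilon<1$, let
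$$D_s(\alpha)=\ln\det\big(I+\alpha\operatorname{diag}(s)\big)=\sum_i\ln(1+\alpha s_i),\qquad \omega(\varepsilon)=\frac{\varepsilon}{\ln(1/\varepsilon)} .$$
Both functions are nondecreasing. By concavity, $D_s(c\alpha)\ge cD_s(\alpha)$ for $c\in[0,1]$. We also use the following standard estimate.

**Claim** *Let $a_t=(\sum_{k\le t}\xi_k^2)^{1/2}$ and let $g\ge0$ be nonincreasing on $(0,\infty)$. Then*
$$\sum_{t\le T:\,\xi_t\ne0}\xi_t^2g(a_t)\le\int_0^{a_T}2a\,g(a)\,da .$$
*In particular, $\sum_t\xi_t^2/a_t\le2a_T$.*

It follows from $\xi_t^2=\int_{a_{t-1}}^{a_t}2a\,da$.

## 3 Online active learning for binary classification

### 3.1 Problem definition

An arbitrary sequence $(x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$, $t\in[T]$, is fixed in advance. In round $t$ the learner sees $x_t$, predicts $\hat y_t$ and chooses $Z_t\in\{0,1\}$. It observes $y_t$ only if $Z_t=1$. Both decisions may be randomized. Let
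$$M_t=\mathbb 1[\hat y_t\ne y_t],\qquad M=\sum_tM_t,\qquad Q=\sum_tZ_t .$$
A comparator $u$ has hinge losses $f_t(u)=(1-y_tu^\top x_t)_+$, with total $L(u)=\sum_tf_t(u)$.

If a label costs $\lambda>0$, the best possible guarantee in terms of the feature profile is
$$V(\lambda,B,T,s)=\inf_{\text{learners}}\ \sup_{\text{sequences}}\Big(\mathbb E[M+\lambda Q]-\min_{\|u\|_\infty\le B}L(u)\Big).$$
The supremum is over sequences of length $T$ with $s_{T,i}\le s_i$ for all $i$.

### 3.2 Adaptive subgradient methods with label queries

The algorithms D-ADA and D-AMD of Zhai et al. (2022) have hyperparameters $\delta,\eta>0$ and $b\ge2$. They maintain a diagonal matrix whose final trace is $\delta d+\Gamma_0$. Here $\Gamma_0\le\Lambda$ is the sum, over coordinates, of the Euclidean norms of the observed subgradients.

Let $w^*$ minimize $L$ and suppose that $\delta\ge\max_t\|x_t\|_\infty$. After a nonpositive term is dropped, their Theorem 1 and Remark 1 give, for D-ADA,
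$$\mathbb E[M]\le\sum_t\mathbb E[Z_t]f_t(w^*)+\frac{b\|w^*\|_\infty^2}{2\eta}\big(\delta d+\mathbb E[\Gamma_0]\big)+\frac\eta b\,\mathbb E[\Gamma_0].\tag{1}$$
The bound for D-AMD is similar. When $\|w^*\|_\infty\le B$, the choice $\eta=bB$ yields $L(w^*)+O(B(\delta d+\Lambda))$.

### 3.3 New online active learning methods for binary classification

#### 3.3.1 A linear-time method

We change D-ADA in three ways. First, unlabeled instances also enlarge the diagonal matrix. Second, the feature-based score multiplies the query probability, and the update is reweighted to compensate. These two changes make the query probabilities summable by the Claim. Third, predictions near the boundary are randomized, which pays for the variance of the reweighting.

The randomization is the surrogate gap technique of van der Hoeven (2020), which van der Hoeven et al. (2021) also combine with importance weights. Letting the regularizer depend on the current instance follows Orabona et al. (2015). We call the method *Feature-weighted Active Dual Averaging*.

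**Algorithm 1: F-ADA**

*Input:* $\eta>0$, $\lambda\ge0$, $b\ge2$. Set $\theta_0=0$ and $\mathcal N=\emptyset$. In round $t$:

1. Observe $x_t$ and form the diagonal matrix $H_t$ with
$$H_{t,ii}=\Big(\max_{k\le t}x_{k,i}^2+\lambda s_{t,i}^2+\sum_{k\in\mathcal N,\,k<t}x_{k,i}^2\Big)^{1/2}.$$
2. Compute $\hat p_t=\eta\,x_t^\top H_t^{-1}\theta_{t-1}$, $p_t=|\hat p_t|$ and $v_t=\eta\,x_t^\top H_t^{-1}x_t$.
3. Set $\rho_t=b/(b+p_t)$ and $\phi_t=\min\{1,2v_t\}$.
4. With probability $\rho_t(1-p_t)_+^2$, predict a uniformly random label. Otherwise predict $\operatorname{sgn}(\hat p_t)\in\{-1,+1\}$.
5. Draw $Z_t$ from the Bernoulli law with parameter $\rho_t\phi_t$. If $Z_t=0$, set $\theta_t=\theta_{t-1}$.
6. If $Z_t=1$, set $\kappa_t=\min\{1,(1-y_t\hat p_t)_+\}$ and $\theta_t=\theta_{t-1}+(\kappa_t/\phi_t)y_tx_t$. If moreover $\kappa_t>0$ and $2v_t>1$, add $t$ to $\mathcal N$.

It suffices to store four numbers per feature and to access those in the support of $x_t$. The space is $O(d)$, and the time per round is linear in the number of nonzero features.

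#### 3.3.2 A method with logarithmic dependence on the comparator norm

The second method sorts instances into *levels* by a feature-based score. Level $m$ is sampled at rate at most $1/m$ and runs exponential weights at temperature $9m$. The Gaussian priors of all levels share a learned center, so that the norm of the comparator is paid for only once.

Gaussian smoothing of the comparator comes from Kakade and Ng (2004). Continuous exponential weights were used for classification by Foster et al. (2018), who obtained logarithmic norm dependence for the logistic loss, and by Foster and Krishnamurthy (2018). Querying in inverse proportion to the logarithm of the minority weight appears in Castro et al. (2023), for finitely many experts of which one is perfect.

**Lifting.** The $(\nu,n)$-lifting has parameters $\nu>0$ and $n\in\{1,2,4,\dots\}$. Put $a_{t,i}=\sqrt\nu\,s_{t,i}$. For each $i$ with $x_{t,i}\ne0$, let $h_{t,i}=\min\{n,2^{\lceil\log_2a_{t,i}\rceil}\}$. The lifted instance $\psi_t$ has the entry $x_{t,i}/\sqrt{h_{t,i}}$ at the coordinate indexed by the pair $(i,h_{t,i})$, and zeros elsewhere. Its feature-based score is
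$$v_t=\sum_i\frac{x_{t,i}^2}{\max\{a_{t,i},\,a_{t,i}^2/n\}} .$$

**Base learner.** On each of its rounds, the base learner receives $\psi_t$ and a level $m_t\in\{1,2,4,\dots,n\}$ such that $\varepsilon_t:=\lambda/m_t\le1/32$. Define
$$\tilde f_t(w)=\big(\tfrac34-y_tw^\top\psi_t\big)_+,\qquad \chi(z)=\min\big\{1,(\tfrac12-\tfrac23z)_+\big\}.$$
Let $L_m$ be the sum of $(Z_k/\pi_k)\tilde f_k$ over its earlier rounds of level $m$, where $\pi_k$ was the query probability. Put
$$F_m(\mu)=-9m\ln\mathbb E_{w\sim N(\mu,9mI)}\,e^{-L_m(w)/(9m)},\qquad \Phi(\mu)=\tfrac12\|\mu\|_2^2+\sum_mF_m(\mu).$$
Let $\mu_t$ minimize $\Phi$. Let $P_t$ be the law whose density with respect to $N(\mu_t,9m_tI)$ is proportional to $e^{-L_{m_t}/(9m_t)}$. Set $q_t(y)=\mathbb E_{w\sim P_t}\chi(yw^\top\psi_t)$, so that $q_t(1)+q_t(-1)=1$. There are two cases.

- If $\min_yq_t(y)\ge4\varepsilon_t$, predict $y$ with probability $1-q_t(y)$ and query with probability $\pi_t=1/m_t$.
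- Otherwise, predict the minimizer of $q_t$ and query with probability $\pi_t=1/\big(3m_t\ln\frac1{4\varepsilon_t}\big)$.

Only finitely many lifted coordinates are ever used. Those not yet used do not affect the decisions, so they need not be known in advance. The full method is *Stratified Active Exponential Weights*.

**Algorithm 2: S-AEW**

*Input:* $B,\lambda>0$ and $\varepsilon\in(0,1/32]$. Let $n$ be the least power of two with $n\ge\max\{1,\lambda/\varepsilon\}$. Let $\mathcal M$ be the set of powers of two in $[\max\{1,32\lambda\},n]$. Multiply all instances by $B$. In round $t$:

1. Compute $\psi_t$ and $v_t$ from the $(\lambda,n)$-lifting.
2. If some $m\in\mathcal M$ satisfies $\omega(\lambda/m)\ge576\lambda v_t$, let $m_t$ be the largest one, and pass $(\psi_t,m_t)$ to a first base learner.
3. Otherwise, if $\lambda\le1/32$, pass the $(1,1)$-lifting of the instance to a second base learner, whose only level is $1$.
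4. Otherwise, predict arbitrarily and do not query.

Both liftings are computed from the whole stream of instances.

### 3.4 Theoretical analysis for F-ADA and S-AEW

For F-ADA, let $\Gamma=\sum_i(\sum_{t\in\mathcal N}x_{t,i}^2)^{1/2}$ at the end of the run, and let $X=\max_t\|x_t\|_2$.

**Theorem 1** *On every sequence, and for every $u\in\mathbb R^d$, F-ADA satisfies*
$$\mathbb E[M]\le\sum_t\mathbb E[\rho_t]f_t(u)+\frac{\|u\|_\infty^2}{2\eta}\big(\Delta+\sqrt\lambda\,\Lambda+\mathbb E[\Gamma]\big)+\eta\,\mathbb E[\Gamma],\tag{2}$$
*where always $\Gamma\le\min\{\Lambda,4\eta dX^2\}$. If $\lambda>0$, then*
$$\mathbb E[Q]\le4\eta\Lambda/\sqrt\lambda.\tag{3}$$
*In particular, with $\eta=B$ and $\lambda=1$, for every $u$ with $\|u\|_\infty\le B$,*
$$\mathbb E[M]\le L(u)+\tfrac52B\Lambda\qquad\text{and}\qquad\mathbb E[Q]\le4B\Lambda .$$

**Remark 1** With $\lambda=0$ and step size $\eta/b$, inequality (2) has the form of (1). We have $\Delta\le\delta d$, and $\rho_t$ is at most the query probability of D-ADA at the same margin. The set $\mathcal N$ contains only queried rounds with positive hinge loss, and $\Gamma$ is bounded independently of $T$ even on noisy data. This compares the forms of the bounds, since the two algorithms follow different trajectories.

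**Remark 2** If $\Lambda$ is known, a budget of $N$ expected labels is met by $\eta=B$ and $\sqrt\lambda=4B\Lambda/N$. Then $\mathbb E[M]\le L(u)+2B\Lambda+2B^2\Lambda^2/N$ whenever $\|u\|_\infty\le B$.

The next two theorems are our main result. Define
$$A_s(\varepsilon)=\frac\lambda\varepsilon\,D_s\Big(\frac{\varepsilon B}{\sqrt\lambda}\Big),\qquad \mathcal R_s(\varepsilon)=D_s(B)+A_s(\varepsilon)+\frac{\varepsilon T}{\ln(1/\varepsilon)}.\tag{4}$$

**Theorem 2** *There is a universal constant $c$ such that, on every sequence and for every $u$ with $\|u\|_\infty\le B$, S-AEW satisfies*
$$\mathbb E[M+\lambda Q]\le L(u)+c\,\mathcal R_{s_T}(\varepsilon).$$

**Theorem 3** *Let $T\ge2$, $B>0$ and $s\in[0,\infty)^d$ satisfy*
$$B\|s\|_1\ge4000\sqrt T\qquad\text{and}\qquad\|s\|_1\ge4000\,\|s\|_\infty\ln T.\tag{5}$$
*Let $\mathcal S$ be the set of sequences of length $T$ with $s_{T,i}\le s_i$ for all $i$ and with $L(u)=0$ for some $\|u\|_\infty\le B$.*

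*(a) For every $\lambda>0$,*
$$V(\lambda,B,T,s)\asymp\min\Big\{T,\ \inf_{0<\varepsilon\le1/32}\mathcal R_s(\varepsilon)\Big\},$$
*and the lower bound already holds on $\mathcal S$.*

*(b) Let $1\le N\le T/16$ be an integer. A learner with $\mathbb E[Q]\le N$ throughout $\mathcal S$ has $\mathbb E[M]\ge T/(512N)$ on some sequence in $\mathcal S$.*

**Remark 3** Letting $\varepsilon\to0$ gives $\inf_\varepsilon\mathcal R_{s_T}(\varepsilon)\le(1+\sqrt\lambda)B\Lambda$. So for $\lambda\le1$, the optimized bound of Theorem 2 is never of larger order than the worst case of (1), although it also pays for the labels. With the other parameters fixed, it grows logarithmically in $B$, whereas that worst case grows linearly. Unlike $\Gamma_0$ and $\Gamma$, the profile in Theorem 2 counts all rounds.

**Remark 4** The first condition in (5) is necessary, up to its constant, for $\mathcal S$ to be nonempty. Indeed, $L(u)=0$ implies $T\le\sum_t|u^\top x_t|\le B\sqrt T\|s\|_1$. The second condition restricts the theorem to profiles spread over at least logarithmically many features. We have not optimized the constants. The sequences in the lower bound are constrained only by their profile, and need not be sparse. When (5) holds and $T\asymp B^2\|s\|_1^2$, part (b) shows that the term $B^2\Lambda^2/N$ in Remark 2 is also of optimal order.

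**Remark 5** Given $T$, $B$ and $\lambda$, the profile need not be known. For integers $j\ge0$ with $2^j\le T\omega(1/32)$, define $\varepsilon^{(j)}$ by $T\omega(\varepsilon^{(j)})=2^j$. After seeing $x_t$, let $j_t$ be the least $j\ge0$ such that
$$2^j>T\omega(1/32)\qquad\text{or}\qquad D_{s_t}(B)+A_{s_t}(\varepsilon^{(j)})\le2^j .$$
The index $j_t$ is nondecreasing. Start S-AEW afresh with $\varepsilon^{(j_t)}$ at each new value, and guess without querying once the first alternative holds. Epoch $j$ has excess cost $O(2^j)$, by Theorem 2 or trivially. Since $A_s$ is nonincreasing, any $j$ with $2^j\ge\mathcal R_{s_T}(\varepsilon)$ for some $\varepsilon$ passes the test. The total excess cost is therefore $O(1+\min\{T,\inf_\varepsilon\mathcal R_{s_T}(\varepsilon)\})$.

## 4 Extension to online multiclass classification

### 4.1 Problem setting

Labels now lie in $[C]$, with $C\ge2$. A comparator $U=(u^{(1)},\dots,u^{(C)})$ has loss
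$$f_t(U)=\Big(1+\max_{c\ne y_t}x_t^\top u^{(c)}-x_t^\top u^{(y_t)}\Big)_+ ,$$
and $\|U\|_\infty$ denotes its largest absolute entry.

### 4.2 A linear-time algorithm for multiclass classification

Multiclass F-ADA (MF-ADA) keeps a vector $\theta^{(c)}$, a set $\mathcal N^{(c)}$ and a matrix $H_t^{(c)}$ for each class, initialized and formed as in Algorithm 1. The score of class $c$ is $\eta x_t^\top(H_t^{(c)})^{-1}\theta_{t-1}^{(c)}$. Let $c_t$ be a top-scoring class and $p_t$ its lead over a runner-up. Following the multiclass score of Zhai et al. (2022), set
$$v_t=\eta\,x_t^\top(H_t^{(c_t)})^{-1}x_t+\eta\max_{c\ne c_t}x_t^\top(H_t^{(c)})^{-1}x_t .$$
Put $\rho_t=b/(b+p_t)$ and $\phi_t=\min\{1,Cv_t\}$. The learner predicts a uniform class with probability $\rho_t(1-p_t)_+^2$, and $c_t$ otherwise. It queries with probability $\rho_t\phi_t$.

Let $r_t$ be the runner-up if $y_t=c_t$, and $r_t=c_t$ otherwise. Let $z_t$ be the score of $y_t$ minus that of $r_t$, and $\kappa_t=\min\{1,(1-z_t)_+\}$. After a query, $(\kappa_t/\phi_t)x_t$ is added to $\theta^{(y_t)}$ and subtracted from $\theta^{(r_t)}$. If also $\kappa_t>0$ and $Cv_t>1$, round $t$ joins $\mathcal N^{(y_t)}$ and $\mathcal N^{(r_t)}$.

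### 4.3 Theoretical analysis for MF-ADA

**Theorem 4** *Let $\Gamma=\sum_c\sum_i(\sum_{t\in\mathcal N^{(c)}}x_{t,i}^2)^{1/2}$. Then $\Gamma\le\sqrt{2C}\Lambda$, and on every sequence and for every $U$,*
$$\mathbb E[M]\le\sum_t\mathbb E[\rho_t]f_t(U)+\frac{\|U\|_\infty^2}{2\eta}\big(C\Delta+C\sqrt\lambda\,\Lambda+\mathbb E[\Gamma]\big)+\eta\,\mathbb E[\Gamma].$$
*If $\lambda>0$, then $\mathbb E[Q]\le4C\eta\Lambda/\sqrt\lambda$.*

We do not claim that the dependence on $C$ is optimal.

## 5 Comparison with existing algorithms

### 5.1 D-ADA and D-AMD

The label bound of Theorem 1 fails for these algorithms at the tuning of Sect. 3.2. Take $d=1$ and $x_t=y_t=1$ for all $t$. Their weight is nonnegative, changes only when it is at most $1$, and then increases by at most $\eta$. It therefore stays in $[0,1+\eta]$, and each label is queried with probability at least $b/(b+1+\eta)$. With $\eta=bB$, this gives $\mathbb E[Q]\ge T/(B+3/2)$. F-ADA with $\eta=B$ and $\lambda=1$ has $\mathbb E[Q]\le4B\sqrt T$.

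### 5.2 Margin-based and random queries

Call a feature *revealed* if it is nonzero in some previously queried instance. Call a learner *feature-blind* if $Z_t$ is a function of its coins, its earlier queries and their answers, and the restrictions of $x_1,\dots,x_t$ to the revealed features. Its predictions are unrestricted.

This class includes all samplers with a fixed schedule. It also includes every rule based only on the margin of a linear model that vanishes on unrevealed features. Examples are the selective sampling Perceptron with fixed $b$ and the passive-aggressive active learners.

**Proposition 1** *Let $k\ge2$ be even and $T=k^3$. There is a family of sequences of length $T$, with Boolean instances having at most two nonzero features, such that each sequence has $\Lambda\le2\sqrt T$ and $L(u)=0$ for some $\|u\|_\infty\le2$. Every feature-blind learner has $\mathbb E[M+Q]\ge T^{2/3}/8$ on some member. F-ADA with $\eta=2$ and $\lambda=1$ has $\mathbb E[M+Q]\le26\sqrt T$ on every member.*

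## 6 Conclusion

With randomized predictions, the worst-case order of the mistake bound of Zhai et al. (2022) can be attained in linear time with $O(B\Lambda)$ expected labels. For binary tasks and profiles satisfying (5), Theorem 3 gives the optimal balance of mistakes and label costs up to universal constants. It remains open whether a linear-time learner can attain this rate. The rates for profiles dominated by a few features, and for multiclass tasks, are also open.

## Appendix A: Proofs of Theorems 1 and 4

**Proof of Theorem 1** We write $C=2$ so that the argument can be reused. A round with $x_t=0$ causes no query and has $\rho_tf_t(u)=1\ge M_t$. We discard such rounds, so that $\phi_t>0$. On every round, define $z_t=y_t\hat p_t$, $\kappa_t=\min\{1,(1-z_t)_+\}$ and $\alpha_t=Z_t\kappa_t/\phi_t$.

The matrices $H_t$ are nondecreasing, and $\theta_{t-1}$ vanishes wherever $H_{t-1}$ does. Hence
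$$\tfrac\eta2\|\theta_t\|_{H_t^{-1}}^2\le\tfrac\eta2\|\theta_{t-1}\|_{H_{t-1}^{-1}}^2+\alpha_tz_t+\tfrac12\alpha_t^2v_t .$$
On the other hand,
$$\tfrac\eta2\|\theta_T\|_{H_T^{-1}}^2\ge u^\top\theta_T-\tfrac1{2\eta}\|u\|_{H_T}^2,\qquad u^\top\theta_T\ge\sum_t\alpha_t(1-f_t(u)).$$
Combining these inequalities gives
$$\sum_t\Big(\alpha_t(1-z_t)-\tfrac12\alpha_t^2v_t\Big)\le\sum_t\alpha_tf_t(u)+\frac{\|u\|_\infty^2}{2\eta}\operatorname{tr}(H_T).\tag{6}$$
Here $\operatorname{tr}(H_T)\le\Delta+\sqrt\lambda\Lambda+\Gamma$ and $\mathbb E_t[\alpha_t]=\rho_t\kappa_t\le\rho_t$.

We next bound the quadratic terms. If $Cv_t\le1$, then $\mathbb E_t[\frac12\alpha_t^2v_t]=\rho_t\kappa_t^2/(2C)$. If $Cv_t>1$, then $\alpha_t\le\mathbb 1[t\in\mathcal N]$. For $t\in\mathcal N$, the running maximum ensures that $H_{t,ii}^2\ge\sum_{k\in\mathcal N,k\le t}x_{k,i}^2$. The Claim then gives
$$\sum_{t\in\mathcal N}v_t\le2\eta\Gamma.\tag{7}$$
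Taking expectations in (6), we obtain (2) once we show that
$$\mathbb E_t[M_t]\le\rho_t\Big(\kappa_t(1-z_t)-\frac{\kappa_t^2}{2C}\Big).\tag{8}$$

If the top-scoring label is correct, then $z_t=p_t$ and $\kappa_t=(1-p_t)_+$. The left side of (8) is $\rho_t\kappa_t^2(1-\frac1C)$ and the right side is $\rho_t\kappa_t^2(1-\frac1{2C})$.

Otherwise $z_t\le-p_t$, $\kappa_t=1$, and the left side is $1-\rho_t(1-p_t)_+^2/C$. Divide by $\rho_t$ and use $1/\rho_t\le1+p_t/2$. Then (8) follows from
$$\frac{p_t}2+\frac{(1-p_t)_+^2}C\ge\frac{p_t+(1-p_t)_+^2}C\ge\frac3{4C}.$$

For (3), the query probability is at most $2v_t\le(2\eta/\sqrt\lambda)\sum_ix_{t,i}^2/s_{t,i}$, and the Claim bounds the sum over $t$.

Finally, $\Gamma\le\Lambda$ by definition. By (7), $|\mathcal N|\le2\sum_{t\in\mathcal N}v_t\le4\eta\Gamma$. Cauchy–Schwarz gives $\Gamma^2\le dX^2|\mathcal N|$, so $\Gamma\le4\eta dX^2$. ∎

**Proof of Theorem 4** Sum the quadratic potentials over the classes. The margin of $U$ between $y_t$ and $r_t$ is at least $1-f_t(U)$. So (6) holds with the sum of the traces, and with $v_t$ replaced by
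$$v_t'=\eta\sum_{c\in\{y_t,r_t\}}x_t^\top(H_t^{(c)})^{-1}x_t .$$
Since $c_t\in\{y_t,r_t\}$, we have $v_t'\le v_t$, which handles the rounds with $Cv_t\le1$. The Claim, applied to each class, gives (7) for $v_t'$ and $\mathcal N=\bigcup_c\mathcal N^{(c)}$. The proof of (8) applies to every $C\ge2$. The traces sum to at most $C\Delta+C\sqrt\lambda\Lambda+\Gamma$. This proves the mistake bound.

The label bound follows from $Cv_t\le(2C\eta/\sqrt\lambda)\sum_ix_{t,i}^2/s_{t,i}$. Each round lies in at most two sets $\mathcal N^{(c)}$, so Cauchy–Schwarz over the classes gives $\Gamma\le\sqrt{2C}\Lambda$. ∎

## Appendix B: Proof of Theorem 2

By rescaling, take $B=1$, and write $D=D_{s_T}$. The liftings, the levels and the routing depend only on the instances, so they are deterministic.

We use the theorem of Prékopa (1973): if $g(w,\mu)$ is jointly log-concave, then $\int g(w,\mu)\,dw$ is log-concave in $\mu$. It implies that each $F_m$ is convex. Each $F_m$ is also smooth, being defined by a Gaussian convolution. Thus $\Phi$ has a unique minimizer.

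**Lemma 1** *Let $\vartheta=9m_t$. If the base learner queries in round $t$, then $\min\Phi$ increases by at least*
$$I_t=-\frac\vartheta2\ln\mathbb E_{P_t}\exp\Big(-\frac{2\tilde f_t(w)}{\pi_t\vartheta}\Big).$$

**Proof** Write $\mu=\mu_t$ and $F=F_{m_t}$, and mark updated functions by $+$. The formula for the ratio of two Gaussian densities gives, for every vector $\xi$,
$$F^+(\mu+\xi)=F(\mu)+\tfrac12\|\xi\|_2^2-\vartheta\ln\mathbb E_{P_t}\exp\Big(\frac{\xi^\top(w-\mu)-\tilde f_t(w)/\pi_t}\vartheta\Big).\tag{9}$$
Apply the same identity without the new loss and with shift $2\xi$. By convexity of $F$,
$$\vartheta\ln\mathbb E_{P_t}e^{2\xi^\top(w-\mu)/\vartheta}=F(\mu)-F(\mu+2\xi)+2\|\xi\|_2^2\le2\|\xi\|_2^2-2\xi^\top\nabla F(\mu).$$
Cauchy–Schwarz in (9) therefore yields
$$F^+(\mu+\xi)\ge F(\mu)+\xi^\top\nabla F(\mu)-\tfrac12\|\xi\|_2^2+I_t .$$
Add the tangent lower bounds for the other $F_m$ and the expansion of $\frac12\|\mu+\xi\|_2^2$. The quadratic terms cancel, and the linear terms vanish because $\nabla\Phi(\mu)=0$. Hence $\Phi^+(\mu+\xi)\ge\Phi(\mu)+I_t$ for all $\xi$. ∎

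For a standard normal variable $g$, let $\zeta(\sigma)=\mathbb E(\sigma g-\frac14)_+$. The inequalities $(x-\frac14)_+\le x^2$ and $(x-\frac14)_+\le x\mathbb 1[x>\frac14]$ give
$$\zeta(\sigma)\le\sigma^2,\qquad\zeta(\sigma)\le\sigma e^{-1/(32\sigma^2)}.\tag{10}$$

**Lemma 2** *Fix a vector $\bar u$ in the lifted space and a number $\tau_j\in(0,1]$ for each lifted coordinate. Put $\sigma_t^2=9m_t\sum_j\tau_j\psi_{t,j}^2$. Summing over the rounds of a base learner,*
$$\mathbb E\sum_t(M_t+\lambda Z_t)\le\sum_t(1-y_t\bar u^\top\psi_t)_++\tfrac12\|\bar u\|_2^2+9n\sum_j\ln\frac1{\tau_j}+\sum_t\big(\omega(\varepsilon_t)+\zeta(\sigma_t)\big).$$

**Proof** Put $q=q_t(y_t)$ and $\beta=1/(3m_t\pi_t)$. We have $\tilde f_t(w)\ge\frac32\chi(y_tw^\top\psi_t)$, and $e^{-\beta x}\le1-x(1-e^{-\beta})$ on $[0,1]$. Thus
$$\pi_tI_t\ge-\frac3{2\beta}\ln\big(1-q(1-e^{-\beta})\big)\ge0 .$$

In the first case of the base learner, $\beta=1/3$ and $q\ge4\varepsilon_t$. So
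$$\pi_tI_t\ge\tfrac92(1-e^{-1/3})q\ge\tfrac54q\ge q+\varepsilon_t=\mathbb E_t[M_t+\lambda Z_t].$$

In the second case, $e^{-\beta}=4\varepsilon_t\le1/8$ and $\lambda\pi_t=\varepsilon_t/(3\beta)\le\omega(\varepsilon_t)$. If the prediction is wrong, then $1-q<e^{-\beta}$, and hence $\pi_tI_t\ge\frac3{2\beta}(\beta-\ln2)\ge1$.

In both cases, $\mathbb E_t[M_t+\lambda Z_t]\le\pi_tI_t+\omega(\varepsilon_t)$. Initially $\min\Phi=0$, and $\Phi$ is unchanged without a query. By Lemma 1, the final potential satisfies
$$\mathbb E\sum_t(M_t+\lambda Z_t)\le\mathbb E[\Phi(\bar u)]+\sum_t\omega(\varepsilon_t).$$

To bound $\Phi(\bar u)$, let $G_m=N(\bar u,9m\operatorname{diag}(\tau))$. Its relative entropy with respect to $N(\bar u,9mI)$ is $\frac12\sum_j(\tau_j-1-\ln\tau_j)\le\frac12\sum_j\ln(1/\tau_j)$. A change of measure and Jensen's inequality give
$$F_m(\bar u)\le\mathbb E_{w\sim G_m}L_m(w)+\frac{9m}2\sum_j\ln\frac1{\tau_j}.$$
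The levels sum to less than $2n$, and $\mathbb E[Z_t/\pi_t]=1$. Finally, under $G_{m_t}$ the score $w^\top\psi_t$ has mean $\bar u^\top\psi_t$ and variance $\sigma_t^2$, so
$$\mathbb E_{w\sim G_{m_t}}\tilde f_t(w)\le(1-y_t\bar u^\top\psi_t)_++\zeta(\sigma_t).$$
Summing proves the lemma. ∎

**Lemma 3** *For the $(\nu,n)$-lifting, put $R=nD(\sqrt\nu/n)$. Then $\nu\sum_tv_t\le4R$. Moreover, if $\|u\|_\infty\le1$, there are $\bar u$ and $\tau$ such that, for all $t$,*
$$\bar u^\top\psi_t=u^\top x_t,\qquad\sum_j\tau_j\psi_{t,j}^2\le v_t,\qquad\tfrac12\|\bar u\|_2^2+9n\sum_j\ln\frac1{\tau_j}\le21R .$$

**Proof** By the Claim, feature $i$ contributes to $\nu\sum_tv_t$ at most
$$\int_0^{a_{T,i}}2\min\{1,n/a\}\,da\le\int_0^{a_{T,i}}\frac{4\,da}{1+a/n}=4n\ln(1+a_{T,i}/n).$$

On each used coordinate, set $\bar u_{(i,h)}=u_i\sqrt h$. This preserves the scores. The values of $h$ used by feature $i$ are distinct powers of two, each at most $\min\{n,2a_{T,i}\}$. Since $\min\{1,2x\}\le3\ln(1+x)$, we get $\frac12\|\bar u\|_2^2\le3R$.

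Set $\tau_{(i,n)}=\min\{1,n^2/a_{T,i}^2\}$, and $\tau_{(i,h)}=1$ for $h<n$. Then $9n\sum_j\ln(1/\tau_j)\le18R$. If $a_{t,i}\le n$, then $h_{t,i}\ge a_{t,i}$. If $a_{t,i}>n$, then $h_{t,i}=n$ and $\tau_{(i,n)}/n\le n/a_{t,i}^2$. These two cases give $\sum_j\tau_j\psi_{t,j}^2\le v_t$. ∎

**Proof of Theorem 2** Let $v_t$ and $R=nD(\sqrt\lambda/n)$ refer to the $(\lambda,n)$-lifting. We bound the expected cost in excess of $\sum f_t(u)$ separately on the three kinds of rounds.

*Rounds of Step 2.* The choice of $m_t$ gives
$$\sigma_t^2\le9m_tv_t\le\frac1{64\ln(1/\varepsilon_t)}.$$
By (10), $\zeta(\sigma_t)\le\varepsilon_t^2\le\omega(\varepsilon_t)$. If $m_t<n$, maximality gives $\omega(\varepsilon_t)\le3\omega(\varepsilon_t/2)<1728\lambda v_t$. Otherwise $\varepsilon_t=\lambda/n\le\varepsilon$. By Lemmas 2 and 3, the excess is at most
$$21R+2T\omega(\varepsilon)+3456\lambda\sum_tv_t\lesssim R+T\omega(\varepsilon).$$

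*Rounds of Step 3.* Here $1\in\mathcal M$, so $\omega(\lambda)<576\lambda v_t$. Apply Lemmas 2 and 3 to the $(1,1)$-lifting, and use $\zeta(\sigma)\le\sigma^2$. The excess is at most
$$21D(1)+36D(1)+576\lambda\sum_tv_t\lesssim D(1)+R .$$

*Rounds of Step 4.* Here $\min\mathcal M<64\lambda$, so $576\lambda v_t>\omega(1/64)$. There are therefore $O(R)$ such rounds, each costing at most one.

It remains to bound $R$. If $\lambda\ge\varepsilon$, then $\lambda/\varepsilon\le n\le2\lambda/\varepsilon$, so $R\le2A_{s_T}(\varepsilon)$. Otherwise $n=1$ and $R=D(\sqrt\lambda)\le D(1)$. ∎

## Appendix C: Proofs of Theorem 3 and Proposition 1

The lower bound hides a block of negative examples among positive ones. This device is familiar from label efficient prediction and apple tasting (Helmbold and Panizza, 1997; Helmbold et al., 2000; van der Hoeven et al., 2021). The work here lies in fitting as many hidden blocks as possible into a prescribed profile.

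Let $K\ge2$ be even and let $m\ge1$ be an integer. A *$(K,m)$-stage* uses instances $\xi_1,\dots,\xi_K$, which may depend on earlier stages, and a fresh uniform index $J\in[K]$. It presents a block of $m$ copies of $(\xi_k,+1)$ for each $k<J$ in turn. It ends with $m$ copies of $(\xi_J,-1)$.

**Lemma 4** *On a random sequence beginning with $r$ such stages, every learner has*
$$\mathbb E[M]/m+\mathbb E[Q]/K\ge r/8 .$$
*If $K=2$, it also has $\mathbb E[M]\ge r/2$.*

**Proof** Charge $1/m$ per mistake and $1/K$ per query. Fix the learner's coins and the earlier stages. Consider the reference run in which all $K$ blocks are presented with label $+1$. Call a block *quiet* if, in that run, it has no query and fewer than $m/2$ negative predictions. The learner acts as in the reference run before block $J$, and also during block $J$ if that block is quiet.

Suppose at least $K/4$ of the first $K/2$ blocks are quiet. Then with probability at least $1/4$, block $J$ is quiet and costs at least $1/2$.

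Otherwise, at least $K/4$ of these blocks are not quiet. On the event $J>K/2$, which has probability $1/2$, each of them costs at least $1/K$.

In either case the stage costs at least $1/8$ in expectation. If $K=2$, the first label of each stage is a fair sign given the past and the instance, which gives the second assertion. ∎

We now take $B=1$ by rescaling. Write $D=D_s$ and sort the features so that $s_1\ge\dots\ge s_d$.

**Lemma 5** *Assume (5) and $Km\le T$. Put $\ell=\ln K$, $\alpha=\ell/\sqrt{Km}$ and*
$$r=\Big\lfloor\min\Big\{\frac T{Km},\ \frac{D(\alpha)}{2000\,\ell}\Big\}\Big\rfloor .$$
*Then $r\ge1$, and there is a random sequence in $\mathcal S$, independent of the learner, that begins with $r$ $(K,m)$-stages.*

**Proof** Concavity and (5) give
$$D(\alpha)\ge\frac{\|s\|_1}{s_1}\ln(1+\alpha s_1)\ge\frac12\min\Big\{\frac{\|s\|_1}{s_1},\ \alpha\|s\|_1\Big\}\ge2000\,\ell,$$
so $r\ge1$.

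Pair coordinates $2j-1$ and $2j$, for $j\le d/2$. The comparator $u$ will equal $1$ on odd coordinates and lie in $[0,1]$ on even ones. Define the amplitude and the size of pair $j$ by
$$a_j=\frac{s_{2j}}{\sqrt{2Km}},\qquad\gamma_j=\frac{\ln(1+\ell a_j)}{108\,\ell}.$$
Since $s_1\le\sum_{i\ge2}s_i$, the coordinates $i\ge2$ carry at least half of $D(\alpha)$. By sorting, the even coordinates carry at least half of that. Hence $\sum_j\ln(1+\ell a_j)\ge D(\alpha)/(4\sqrt2)$, which gives $\sum_j\gamma_j\ge3r$.

We give two constructions. In each, the squared entries used in either coordinate of pair $j$ sum to at most $Kma_j^2=s_{2j}^2/2$.

*A group $G$ of pairs with total size at least $1$ supports one stage.* Let $W$ be the distance between two independent uniform points of $[0,1]$. We first check that
$$\mathbb E e^{-\theta W^2}\le(1+\theta)^{-1/18}\qquad(\theta\ge0).\tag{11}$$
For $\theta\le6$, convexity and $\mathbb EW^2=1/6$ bound the left side by $1-(1-e^{-\theta})/6$. In this range, $1-e^{-\theta}\ge\theta/(1+\theta)\ge\frac13\ln(1+\theta)$, which proves (11). For $\theta\ge6$, the density of $W$ is at most $2$, so the left side is at most $\sqrt{\pi/\theta}$. Then (11) follows from $(\theta/\pi)^9\ge1+\theta$.

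Equip $\mathbb R^G$ with the form $\langle z,z'\rangle_a=\sum_{j\in G}a_jz_jz_j'$. For independent uniform $z,z'\in[0,1]^G$, Markov's inequality and (11) give
$$\Pr\big(\|z-z'\|_a^2<4\big)\le e^{4\ell}\prod_{j\in G}(1+\ell a_j)^{-1/18}\le K^{-2}.$$
By a union bound, there are points $z^1,\dots,z^K\in[0,1]^G$ with pairwise squared distances at least $4$. Order them by nonincreasing $\|\cdot\|_a$.

Let $\bar a=\sum_{j\in G}a_j$, and note that $\bar a\ge108\sum_{j\in G}\gamma_j\ge1$. For $j\in G$, give $\xi_k$ the entries
$$\xi_{k,2j}=-a_jz_j^k,\qquad\xi_{k,2j-1}=a_j(z_j^k)^2-a_j/\bar a,$$
and zeros elsewhere. Both entries have absolute value at most $a_j$. With $u_{2j}=z_j^J$ for $j\in G$,
$$u^\top\xi_k=\tfrac12\big(\|z^k\|_a^2-\|z^J\|_a^2+\|z^k-z^J\|_a^2\big)-1 .$$
This is at least $1$ for $k<J$ and equals $-1$ for $k=J$. The stage thus has zero hinge loss.

*A single pair with $\gamma_j\ge1$ supports $q^*=\lfloor\gamma_j\rfloor$ stages.* Start from the interval $[0,1]$. In stage $q$, split the current interval into $2K$ equal cells, each of length $(2K)^{-q}$. Let $c_k$ be the midpoint of cell $2k$. The only nonzero entries of $\xi_k$ are
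$$\xi_{k,2j}=2(2K)^q,\qquad\xi_{k,2j-1}=-2(2K)^qc_k .$$
Cell $2J-1$ becomes the next interval. Every $u_{2j}$ in that cell gives score at least $1$ for $k<J$ and at most $-1$ for $k=J$. We choose $u_{2j}$ in the last interval. The squared entries in either coordinate sum to at most
$$Km\sum_{q\le q^*}4(2K)^{2q}\le Km\,K^{7q^*}\le Kma_j^2,$$
because $a_j\ge(K^{108q^*}-1)/\ell\ge K^{4q^*}$.

*Assembly.* Use the second construction for pairs of size at least $1$. Group the other pairs greedily into groups of total size in $[1,2)$, leaving over a total size below $1$. This provides at least $(\sum_j\gamma_j-1)/2\ge r$ stages. Run the first $r$, which take at most $rKm\le T$ rounds. Set $u$ to zero on unused even coordinates.

Fill the remaining rounds with a positive example whose entry is $s_i/\sqrt{2T}$ for odd $i$ and zero for even $i$. Its score is at least $\|s\|_1/(2\sqrt{2T})\ge1$. It adds at most $s_i^2/2$ to the squared norm of each odd feature. The resulting sequence lies in $\mathcal S$. ∎

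**Proof of Theorem 3** The upper bound in (a) follows from Theorem 2 and the monotonicity of $\mathcal R_s$ in $s$, or from never querying.

For the lower bound, fix a learner and let $Y$ be the supremum of $\mathbb E[M+\lambda Q]$ over $\mathcal S$. We use $\lfloor x\rfloor\ge x/2$ for $x\ge1$ throughout. Lemmas 4 and 5 with $K=2$ and $m=1$ give
$$Y\ge\tfrac12,\qquad Y\gtrsim\min\{T,D(1)\}.\tag{12}$$
We claim that for every $\varepsilon\in(0,1/32]$,
$$Y\gtrsim\min\{A_s(\varepsilon),\ T\omega(\varepsilon)\}.\tag{13}$$
Let $K$ be the least even integer with $K\ge1/\omega(\varepsilon)$, and let $\ell=\ln K$. Then $K\le2/\omega(\varepsilon)$ and $\ln\frac1\varepsilon\le\ell\le2\ln\frac1\varepsilon$. Consequently $\varepsilon/2\le\ell/K\le2\varepsilon$.

If $\lambda\le\varepsilon$, concavity gives $A_s(\varepsilon)\le D(\sqrt\lambda)\le D(1)$. If $K>T$, then $T\omega(\varepsilon)\le2$. In both cases (13) follows from (12).

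In the remaining case, $\lambda K\ge1$ and $K\le T$. Take $m=\lfloor\min\{\lambda K,T/K\}\rfloor\ge1$. Since $\lambda\ge m/K$, Lemmas 4 and 5 give $Y\ge mr/8$.

- If $T/K\le\lambda K$, then $Y\ge T/(16K)\gtrsim T\omega(\varepsilon)$.
- Otherwise $\lambda K/2\le m\le\lambda K$. So $\alpha\ge\varepsilon/(2\sqrt\lambda)$ and $m/\ell\ge\lambda/(4\varepsilon)$, and therefore
$$Y\ge\frac1{16}\min\Big\{\frac TK,\ \frac{mD(\alpha)}{2000\,\ell}\Big\}\gtrsim\min\{T\omega(\varepsilon),A_s(\varepsilon)\}.$$

This proves (13).

Both functions in (13) are continuous. As $\varepsilon\to0$, we have $A_s(\varepsilon)\to\sqrt\lambda\|s\|_1>0$ and $T\omega(\varepsilon)\to0$. If they agree at some $\varepsilon^*\le1/32$, then (12) and (13) give $Y\gtrsim\min\{T,\mathcal R_s(\varepsilon^*)\}$. If they never agree, then $A_s(1/32)>T\omega(1/32)$, and (13) gives $Y\gtrsim T$. This proves (a).

For (b), take $K=16N$ and $m=\lfloor T/K\rfloor$. On the random sequence of Lemma 5, Lemma 4 gives $\mathbb E[M]/m\ge\frac18-\frac1{16}$. Hence $\mathbb E[M]\ge T/(512N)$ on some fixed sequence. ∎

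**Proof of Proposition 1** Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$, and put $K=m=k$. For $q=1,\dots,k$, draw a fresh uniform $J\in[K]$ and a fair sign $y^{(q)}$. Present $J-1$ blocks of $m$ copies of $(e_0,+1)$, followed by $m$ copies of $(e_0+e_q,y^{(q)})$. Pad to length $T$ with $(e_0,+1)$.

The comparator with $u_0=1$ and $u_q=y^{(q)}-1$ has zero loss, and $\Lambda=\sqrt T+k\sqrt k=2\sqrt T$. Theorem 1 gives the bound for F-ADA.

For a feature-blind learner, repeat the proof of Lemma 4 with a reference stage consisting only of $(e_0,+1)$. Now call a block quiet if it has no query. Feature $q$ is unrevealed when block $J$ begins. So if that block is quiet, the learner makes no query in it in the true run either. Its predictions there are then independent of $y^{(q)}$, and it makes $m/2$ mistakes in expectation. The other case of that proof is unchanged. We obtain $\mathbb E[M+Q]/k\ge k/8$, so some fixed sequence has $\mathbb E[M+Q]\ge T^{2/3}/8$. ∎

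## References

Cai, T., & Kandasamy, K. (2023). Active cost-aware labeling of streaming data. arXiv:2304.06808.

Castro, R. M., Hellström, F., & van Erven, T. (2023). Adaptive selective sampling for online prediction with experts. In *Advances in Neural Information Processing Systems*.

Cesa-Bianchi, N., Gentile, C., & Zaniboni, L. (2006). Worst-case analysis of selective sampling for linear classification. *Journal of Machine Learning Research, 7*, 1205–1230.

Cesa-Bianchi, N., Lugosi, G., & Stoltz, G. (2005). Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory, 51*(6), 2152–2162.

Dekel, O., Gentile, C., & Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research, 13*, 2655–2697.

Duchi, J. C., Hazan, E., & Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research, 12*, 2121–2159.

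Foster, D. J., Kale, S., Luo, H., Mohri, M., & Sridharan, K. (2018). Logistic regression: The importance of being improper. In *Conference on Learning Theory*.

Foster, D. J., & Krishnamurthy, A. (2018). Contextual bandits with surrogate losses: Margin bounds and efficient algorithms. arXiv:1806.10745.

Haimovich, D., Karamshuk, D., Linder, F., Tax, N., & Vojnović, M. (2024). On the convergence of loss and uncertainty-based active learning algorithms. In *Advances in Neural Information Processing Systems*.

Hao, S., Lu, J., Zhao, P., Zhang, C., Hoi, S. C. H., & Miao, C. (2018). Second-order online active learning and its applications. *IEEE Transactions on Knowledge and Data Engineering, 30*(7), 1338–1351.

Helmbold, D. P., Littlestone, N., & Long, P. M. (2000). Apple tasting. *Information and Computation, 161*(2), 85–139.

Helmbold, D., & Panizza, S. (1997). Some label efficient learning results. In *Conference on Computational Learning Theory* (pp. 218–230).

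Kakade, S. M., & Ng, A. Y. (2004). Online bounds for Bayesian algorithms. In *Advances in Neural Information Processing Systems*.

Lu, J., Zhao, P., & Hoi, S. C. H. (2016). Online passive-aggressive active learning. *Machine Learning, 103*(2), 141–183.

Orabona, F., Crammer, K., & Cesa-Bianchi, N. (2015). A generalized online mirror descent with applications to classification and regression. *Machine Learning, 99*(3), 411–435.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum, 34*, 335–343.

Sekhari, A., Sridharan, K., Sun, W., & Wu, R. (2023). Selective sampling and imitation learning via online regression. arXiv:2307.04998.

van der Hoeven, D. (2020). Exploiting the surrogate gap in online multiclass classification. arXiv:2007.12618.

van der Hoeven, D., Fusco, F., & Cesa-Bianchi, N. (2021). Beyond bandit feedback in online multiclass classification. arXiv:2106.03596.

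Zhai, T., Koriche, F., Gao, Y., Zhu, J., & Li, B. (2022). Online active classification via margin-based and feature-based label queries. *Machine Learning, 111*, 2323–2348.
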